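# Complete Synthesis of Almost Resilient Randomized Supervisors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Su posed the problem of synthesizing a non-blocking supervisor that meets a range-control target and resists all covert actuator and sensor attackers. Their bounded procedure cannot establish that no solution exists. We give a complete procedure for a relaxed problem: the supervisor is drawn at random, the attacker knows the distribution but not the draw, and an arbitrarily small failure probability is accepted. For all control and attack constraints, with or without command eavesdropping, one of two cases holds. Either finite-state randomized supervisors are vulnerable with arbitrarily small probability, or every randomized supervisor is vulnerable with probability one. Deciding which case holds is 3EXPTIME-complete, whereas attainability of probability zero is undecidable.

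We also consider attackers that pay a penalty $\lambda$ for being caught. For stochastic plants with positive stopping rates, it is 3EXPTIME-complete to decide whether their profit can be driven to zero as $\lambda$ grows. For ordinary plants, we introduce an invariant $\kappa$ that determines the rate. If $\kappa$ is finite and the attacker observes the events it actuates, the minimax profit of $m$-state attackers is $\Theta(\lambda^{-\kappa})$ for every sufficiently large $m$. Without eavesdropping, under further normality assumptions and with all plant states marked, the minimax profit of unrestricted attackers is exactly $1/(1+\lambda+\dots+\lambda^\kappa)$.

## 1 Introduction

A supervisor of a discrete-event system is called resilient if no attacker of a given class can use the compromised sensors and actuators to damage the plant. Against *risky* attackers, which do not mind being detected, it suffices to consider one worst-case attacker [1]. A *covert* attacker must never be detected before it has caused damage. Synthesis is then much harder, because the set of covert attackers depends on the supervisor being designed.

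Lin and Su [1] formulated this problem in a general form. Actuator and sensor attacks are combined, the observations of the two parties are unrelated, and the attacker may or may not eavesdrop on the commands. The unattacked closed loop must be non-blocking and lie between two given languages. Their procedure searches through supervisors of increasing size, so it runs forever on unsolvable instances. Complete procedures have been published for more restricted setups. Su [2] treats sensor attackers that share the supervisor's observations. Tai, Lin and Su [3], continuing [4], treat eavesdropping actuator attackers with a prescribed closed-loop behavior and a weaker monitor.

In this paper, we retain the whole setup of [1] and relax the solution concept. The supervisor is drawn from a public distribution, and it must meet the range and non-blocking requirements with probability one. Resilience may fail with an arbitrarily small probability. The contributions are the following.

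- For all control and attack constraints, we prove a zero–one law for the infimum of the failure probability. We decide which value it takes and synthesize a finite-state solution when it is zero (Theorem 1).
- We show that the approach does not depend on attackers refusing every risk. Suppose the plant is stochastic with positive stopping rates, and the attacker gains $1$ for damage and pays $\lambda$ for exposure. Its minimax profit either stays bounded away from zero or is $O(\lambda^{-c})$ for some $c>0$. This alternative is decidable for all constraints (Theorem 2).
- For the reachability-based objectives of [1], we determine the rate of decay from an invariant $\kappa$, the *depth* of the instance. If $\kappa$ is finite and the attacker observes the events it actuates, the rate is $\Theta(\lambda^{-\kappa})$ for each sufficiently large bound on the attacker's size (Theorem 3). In normal setups without eavesdropping, the size bound can be dropped. If also all plant states are marked, or no actuator is attackable, we obtain the exact value (Theorem 4).
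- We prove that the first two decision problems are 3EXPTIME-complete (Theorem 5). Deciding $\kappa\ge j$ is TOWER-complete, and attainability of failure probability zero is undecidable (Theorem 6).

Several ingredients have precedents. Attackers that must remain covert against a whole family of supervisors are synthesized in [5]. Cui, Ma, Giua and Yin [6] solve opacity control under incomparable observations by assuming that the intruder does not know the supervisor. Our first step achieves a similar decoupling by randomization, against an attacker that knows the design. The iteration defining $\kappa$ resembles those used for opacity in [7, 8]. Here its length becomes the exponent in the value of a game. Switched and nondeterministic supervisors have been proposed as defenses in [9, 10], and small probabilities of different orders come from equilibrium refinements in game theory [11, 12].

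Section 2 fixes the notation and Section 3 explains the approach. Section 4 gives the model and the problems. Section 5 contains the synthesis procedures, Section 6 the rates of decay, and Section 7 the lower bounds. Section 8 concludes.

## 2 Preliminaries

Automata are finite and deterministic unless stated otherwise. An automaton $G=(Q,\Sigma,\delta,q_0,Q_m)$ has a partial transition function, a closed behavior $L(G)$ and a marked behavior $L_m(G)$. It is complete if $\delta$ is total. A map on words *has $m$ states* if it is computed by a Moore machine with at most $m$ states. For $t\ge0$ we write
$$[t]_j=1+t+\dots+t^j .$$

The class $k$EXPTIME consists of the problems decidable in $k$-fold exponential time. For TOWER, the time bound is a tower of exponentials of elementary height, and reductions are elementary [17]. We use two published results.

- 3EXPTIME equals alternating doubly exponential space [15].
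- Validity of first-order sentences over nonempty finite binary words, with the order and a letter predicate, is TOWER-complete [16, 17].

## 3 Main Idea

The problem of [1] has the form $\exists S\,\forall A\,(\Phi_{covert}\Rightarrow\Phi_{safe})$. It is circular: a change of $S$ that defeats one attacker may make another attacker covert.

Suppose that, with a small probability, we deploy a *decoy* that chooses at random among all commands compatible with the control requirements. Any attacker that some acceptable supervisor could catch is then caught with positive probability. The covert attackers thus form a fixed set, and no distribution can make this set smaller. With the remaining probability, we deploy a supervisor that withstands this fixed set. Its existence is decidable because the monitor depends on the supervisor only through the commands issued, as the $\mathcal C$-abstraction of [1] shows.

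An attacker facing a finite penalty $\lambda$ can ignore a decoy whose probability is far below $1/\lambda$. The decoy may itself be vulnerable, which leaves a loss of order $1/\lambda$. We can try to protect it by a second decoy with probability of order $1/\lambda^2$, and so on. The depth $\kappa$ is the greatest possible length of such a chain. Under the assumptions of Section 6, no distribution achieves a better rate.

## 4 System Setup and Problem Formulation

### 4.1 System Setup

We describe the model of [1] in terms of its runs.

**Plant**: The plant is $G=(Q,\Sigma,\delta,q_0,Q_m)$. Damage is specified by a complete automaton $H$ whose only marked state is a sink.

**Supervisor**: A control constraint $(\Sigma_c,\Sigma_o)$ lists the controllable and the observable events. Let $\Sigma_{uo}=\Sigma-\Sigma_o$, and let $\Gamma=\{\gamma\subseteq\Sigma\mid\gamma\supseteq\Sigma-\Sigma_c\}$ be the set of commands. A supervisor is a map $S:\Sigma_o^*\to\Gamma$, whose arguments we call *histories*. The finite-state maps correspond to the supervisors of [1].

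Given automata $G_1,G_2$, we call $S$ *admissible* if the unattacked closed loop $S\Vert G$ is non-blocking and
$$L_m(G_1)\subseteq L_m(S\Vert G)\subseteq L_m(G_2).$$
We take $G_1,G_2$ to be complete and assume the necessary condition $L_m(G_1)\subseteq L_m(G)$.

**Attack Constraint**: The attacker observes $\Sigma_{o,A}\subseteq\Sigma$ and can enable or disable the events of $\Sigma_{a,A}\subseteq\Sigma_c$. It can replace an event $\sigma\in\Sigma_{s,A}\subseteq\Sigma_o$ by any $\tau\in R[\sigma]$, where $\sigma\in R[\sigma]\subseteq\Sigma_{s,A}$. The letter $\tau^\#\in\Sigma_{s,A}^\#$ denotes the delivery of $\tau$ to the supervisor.

**Rounds**: A *round* is a word
$$\gamma u\sigma\quad(\sigma\in\Sigma_o-\Sigma_{s,A})\qquad\text{or}\qquad\gamma u\sigma\tau^\#\quad(\sigma\in\Sigma_{s,A},\ \tau\in R[\sigma]),$$
where $\gamma\in\Gamma$, $u\in\Sigma_{uo}^*$, and all events of $u\sigma$ belong to $\gamma\cup\Sigma_{a,A}$. Its *reading* is $\sigma$ in the first case and $\tau$ in the second. Under the same conditions, $\gamma u$ is an *unfinished round*, and so is $\gamma u\sigma$ for $\sigma\in\Sigma_{s,A}$. The *record* of a sequence of rounds is its sequence $\gamma_1o_1\cdots\gamma_no_n$ of commands and readings.

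**Monitor**: The monitor's state estimate is a function of the record. Put $V(\epsilon)=\{q_0\}$. Put $V(\pi\gamma o)=\varnothing$ if $o\notin\gamma$, and otherwise
$$V(\pi\gamma o)=\{\delta(q,uo)\mid q\in V(\pi),\ u\in(\gamma\cap\Sigma_{uo})^*\}.$$
A record is *live* if its estimate is nonempty. Otherwise the attack is detected and the system halts.

**Runs**: A *run* is a sequence of rounds, possibly followed by an unfinished round, such that its projection on $\Sigma$ lies in $L(G)$ and each command is preceded by a live record. It is a run *of $S$* if each command is the value of $S$ on the preceding readings.

A run is *damaging* if its projection lies in $L_m(H)$. It is *exposing* if it is not damaging and its record is not live. Exposing runs are those that reach the covertness-breaking states of [1]. Neither property refers to a supervisor.

**Attacker**: The letters of $\Sigma_{a,A}\cup\Sigma_{s,A}^\#$ are *gated*. The letters of $\Sigma_{o,A}\cup\Sigma_{s,A}^\#$ are *visible*, as are the commands if the attacker eavesdrops. The *view* of a word is its projection on the visible letters.

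An attacker is a map $A$ from views to sets of gated letters. It *allows* a word if $g\in A(\mathrm{view}(\xi))$ for every prefix $\xi g$ with $g$ gated. We say that $A$ *damages* $S$ if it allows a damaging run of $S$, and that $S$ *exposes* $A$ if $A$ allows an exposing run of $S$. A successful covert attacker in the sense of [1] damages $S$ and is not exposed by $S$.

Every exposing run contains a gated letter, since rounds without one are rounds of the unattacked system.

### 4.2 Problems Formulation

A *lottery* is a Borel probability measure $\mu$ on the product space $\Gamma^{\Sigma_o^*}$ under which almost every supervisor is admissible. It is *finite-state* if it is generated by a finite machine that draws its initial state, draws each command according to its current state, and updates that state from the command and the next reading. Draws at different histories use independent randomness.

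For an attacker $A$, put
$$d_\mu(A)=\mu\{S\mid A\text{ damages }S\},\qquad c_\mu(A)=\mu\{S\mid S\text{ exposes }A\}.$$
The attacker is *covert against $\mu$* if $c_\mu(A)=0$. The probability of drawing a vulnerable supervisor is
$$\mathrm{risk}(\mu)=\mu\{S\mid\text{some attacker that is covert against }\mu\text{ damages }S\}.$$
These sets are open, hence measurable. A lottery concentrated on one supervisor has risk zero exactly when that supervisor is resilient.

An instance consists of $G,G_1,G_2,H$, the two constraints and the eavesdropping mode. We study two problems.

1. **Almost Resilient Supervisor Synthesis**: Decide whether, for every $\varepsilon>0$, there is a lottery with risk at most $\varepsilon$. If so, construct such lotteries.
2. **Synthesis Against a Finite Penalty**: For $\lambda\ge0$, determine
$$\mathrm{val}(\lambda)=\inf_\mu\ \sup_A\ \max\{0,\ d_\mu(A)-\lambda c_\mu(A)\},$$
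and the value $\mathrm{val}_m(\lambda)$ obtained by restricting to attackers with $m$ states.

We call $d_\mu(A)-\lambda c_\mu(A)$ the *profit* of $A$. Against a single supervisor, positive profit means success as a risky attacker when $\lambda=0$, and success as a covert attacker when $\lambda\ge1$. The second problem therefore contains both frameworks of [1].

We assume that an admissible supervisor exists. Lemma 2 below decides this in exponential time.

## 5 Almost Resilient Supervisor Synthesis

### 5.1 Computation of the Levels

Let $\mathcal S_0$ be the set of admissible supervisors, and define
$$\begin{aligned}\mathcal A_j&=\{A\mid\text{no member of }\mathcal S_j\text{ exposes }A\},\\ \mathcal S_{j+1}&=\{S\in\mathcal S_0\mid\text{no member of }\mathcal A_j\text{ damages }S\}.\end{aligned}$$
By induction, the levels $\mathcal S_j$ decrease and the sets $\mathcal A_j$ increase. The *depth* of the instance is
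$$\kappa=\sup\{j\mid\mathcal S_j\ne\varnothing\}\in\mathbb N\cup\{\infty\}.$$

We first remove the quantification over attackers. For a run $\rho$, define
$$A_\rho(v)=\{g\text{ gated}\mid\rho\text{ has a prefix }\xi g\text{ with }\mathrm{view}(\xi)=v\}.$$
This attacker has $|\rho|+2$ states and allows $\rho$. Any attacker that allows $\rho$ allows every word allowed by $A_\rho$. Related reductions to single attack strings appear in [2, 3].

**Lemma 1.** *Let $E$ be a set of runs recognized by an automaton with $n$ states. One can construct an automaton with $2^{O(n+|\Sigma|)}$ states that accepts a run $\rho$ iff $A_\rho$ allows a member of $E$. It ignores letters that are neither visible nor gated.*

*Proof.* Let the view of $\rho$ be $\omega_1\cdots\omega_r$, and cut $\rho$ after each visible letter. At the view $\omega_1\cdots\omega_i$, the attacker $A_\rho$ enables the gated letters in the segment following $\omega_i$. At all other views it enables none.

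The new automaton stores a pair $(Y,F)$. Here $Y$ is a set of states of the automaton for $E$, initially the singleton of its initial state. The set $F$ contains the gated letters read since the last visible letter. Let $Y^F$ be the closure of $Y$ under the invisible letters that are ungated or lie in $F$. On a visible letter $\omega$, replace $Y$ by the $\omega$-successors of $Y^F$ and empty $F$. Enter an accepting sink as soon as a final state is reachable from $Y^F$ by ungated letters.

Acceptance exhibits a member of $E$ allowed by $A_\rho$. Conversely, take an allowed member of $E$ and cut it after its last gated letter, or at the start if there is none. The view of the first part is some $\omega_1\cdots\omega_i$. The state it reaches belongs to $Y^F$ once the invisible letters following $\omega_i$ in $\rho$ have been read. The second part is ungated, so the automaton accepts. ∎

Next, let $\mathcal B$ be a complete automaton reading runs. Let $\mathcal S(\mathcal B)$ be the set of admissible supervisors that have no run accepted by $\mathcal B$. We describe this set by a pruning construction in the style of [13, 14].

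The *type* of a live record $\pi=\gamma_1o_1\cdots\gamma_no_n$ is the following pair $\theta=(N,Z)$.

- $N$ contains the triples of states of $G,G_1,G_2$ reached by plant strings $u_1o_1\cdots u_no_n$ with $u_i\in(\gamma_i\cap\Sigma_{uo})^*$.
- $Z$ contains the pairs of states of $G,\mathcal B$ reached by runs that consist of finished rounds and have record $\pi$.

Whether $\pi\gamma o$ is live depends only on $\theta,\gamma,o$. So does its type, which we denote by $\theta\cdot\gamma o$. Let $\theta_0$ be the type of the empty record, and let $N^\gamma$ be the closure of $N$ under $\gamma\cap\Sigma_{uo}$. A command $\gamma$ is *legal* at $\theta$ if:

- (L1) no triple of $N^\gamma$ is marked in $G$ and unmarked in $G_2$;
- (L2) $\gamma$ contains each event that takes the $G_1$-component of a triple of $N^\gamma$ to a co-reachable state of $G_1$;
- (L3) no pair of $Z$ is accepting in $\mathcal B$, or leads to an accepting pair by a finished or unfinished round with command $\gamma$.

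A supervisor meets the range target and has no accepted run iff it issues legal commands at all its live records.

A *menu* $M$ assigns a set $M(\theta)$ of legal commands to each type. Its graph has a vertex $(\theta,\gamma,q)$ for each $\gamma\in M(\theta)$ and each plant state $q$ occurring in $N^\gamma$. An event $\sigma\in\gamma$ defined at $q$ gives

- an edge to $(\theta,\gamma,\delta(q,\sigma))$ if $\sigma$ is unobservable;
- an edge to $(\theta\cdot\gamma\sigma,\gamma',\delta(q,\sigma))$ for every $\gamma'\in M(\theta\cdot\gamma\sigma)$ if $\sigma$ is observable.

The menu is *sound* if:

- (M1) for $\gamma\in M(\theta)$, every live successor $\theta\cdot\gamma o$ has $M(\theta\cdot\gamma o)\neq\varnothing$;
- (M2) every vertex has a path to a vertex whose plant state is marked.

Unions of sound menus are sound. The greatest sound menu is obtained from the menu of all legal commands by repeatedly deleting commands that violate (M1) or (M2). This takes time exponential in the size of the instance and the number of states of $\mathcal B$.

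A supervisor or a run *follows* $M$ if its command after each live record belongs to the set assigned to that record's type.

**Lemma 2.**

1. *Every member of $\mathcal S(\mathcal B)$ follows the greatest sound menu.*
2. *Let $M$ be sound and $M(\theta_0)\ne\varnothing$. Drawing each command uniformly from $M$ gives a finite-state lottery concentrated on $\mathcal S(\mathcal B)$.*
3. *If $S$ follows a sound menu $M$ and $L\in\mathbb N$, one can construct a finite-state member of $\mathcal S(\mathcal B)$ that agrees with $S$ on histories shorter than $L$.*

*Proof.* 1) The commands that a member of $\mathcal S(\mathcal B)$ uses at its live records form a menu satisfying (M1). Non-blockingness gives (M2).

2) By (M1), the draws are always possible, and they are legal. It remains to prove non-blockingness. Fix a plant string, and condition on draws along its observations that enable it. This determines a vertex. Try to follow a shortest path from that vertex to a marked vertex. If the graph has $K$ vertices, the fresh draws agree with the path with probability at least $|\Gamma|^{-K}$. If a draw disagrees, we are at another vertex and try again. Hence the string almost surely has a marked extension. There are only countably many strings.

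3) The preceding argument applies from any type $\theta$ with $M(\theta)\ne\varnothing$. Thus some continuation following $M$ lets every plant state in the $N$-component of $\theta$ reach $Q_m$. Truncating it at a sufficient positive depth gives a finite tree of commands with the same property. Such a tree can be found by search.

Follow $S$ for $L$ readings. Then repeatedly play the tree of the current type to its full depth. This supervisor is finite-state and follows $M$. By (M2), every closed-loop string extends to a marked state or to a further reading. It therefore extends to a marked state or to the root of a tree, and from a root it can be completed. ∎

**Proposition 1.** *For each $j$, one can compute in $(2j+1)$-fold exponential time an automaton $\mathcal B_j$ with $\mathcal S_j=\mathcal S(\mathcal B_j)$, together with its greatest sound menu $M_j$. In particular, $\kappa\ge j$ is decidable. Without eavesdropping, $\mathcal B_j$ ignores commands.*

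*Suppose $\mathcal S_j\ne\varnothing$. Let $\nu_j$ be the uniform lottery of $M_j$, and let $E_j$ be the set of exposing runs that follow $M_j$. There is a computable number $n_j$ such that:*

1. *$A\notin\mathcal A_j$ iff $A$ allows a member of $E_j$ iff $c_{\nu_j}(A)>0$;*
2. *an $m$-state attacker $A\notin\mathcal A_j$ allows a member of $E_j$ with fewer than $mn_j$ letters, so $c_{\nu_j}(A)\ge|\Gamma|^{-mn_j}$.*

*Proof.* Let $\mathcal B_0$ accept nothing, and suppose that $\mathcal B_j$ has been constructed. By Lemma 2, $\mathcal S_j\ne\varnothing$ iff $M_j(\theta_0)\ne\varnothing$. A run with $r$ commands that follows $M_j$ is a run of the supervisor drawn from $\nu_j$ with probability at least $|\Gamma|^{-r}$. Together with Lemma 2, this shows that $E_j$ is exactly the set of exposing runs of members of $\mathcal S_j$, and proves 1).

An automaton for $E_j$ stores the type, the states of $G$ and $H$, the current command and the position within the round, including any event awaiting delivery. Let $n_j$ be its number of states. A shortest accepting path in its product with $A$ gives 2).

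Using $H$ and Lemma 1, let $\mathcal B_{j+1}$ accept a run $\rho$ iff $\rho$ is damaging and $A_\rho\in\mathcal A_j$. If $S$ has such a run, then $A_\rho$ damages $S$. Conversely, if some $A\in\mathcal A_j$ allows a damaging run $\rho$ of $S$, then $A_\rho\in\mathcal A_j$. Hence $\mathcal S_{j+1}=\mathcal S(\mathcal B_{j+1})$.

The menu $M_0$ costs one exponential. Each further level costs one exponential for Lemma 1 and one for the menu. ∎

### 5.2 Synthesis Against Covert Attackers

The first level settles the almost resilient synthesis problem.

**Theorem 1.** *For all control and attack constraints, with or without eavesdropping, exactly one of the following holds.*

1. *$\kappa\ge1$. One can construct a finite-state admissible supervisor $S$ such that, for every $\varepsilon\in(0,1)$, the finite-state lottery $(1-\varepsilon)S+\varepsilon\nu_0$ has risk at most $\varepsilon$.*
2. *$\kappa=0$. Every lottery has risk $1$.*

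*The alternative is decidable in triply exponential time.*

*Proof.* Let $\kappa\ge1$, and use Lemma 2 to choose a finite-state $S\in\mathcal S_1$. An attacker that is covert against the stated lottery is covert against $\nu_0$. It belongs to $\mathcal A_0$ by Proposition 1, so it does not damage $S$. The risk is therefore at most $\varepsilon$.

Let $\kappa=0$. Every admissible supervisor is damaged by a member of $\mathcal A_0$, and every member of $\mathcal A_0$ is covert against every lottery. The time bound follows from Proposition 1. ∎

**Remark 1.** A lottery $\mu$ with risk zero exists only if $\kappa=\infty$. Indeed, if $\mu(\mathcal S_j)=1$, then all members of $\mathcal A_j$ are covert against $\mu$, and hence $\mu(\mathcal S_{j+1})=1$. In particular, an empty level certifies that the original problem of [1] has no solution of any size.

### 5.3 Synthesis for Stochastic Plants

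We now consider attackers that weigh the actual probabilities of damage and exposure. Give every transition of $G$ a positive rate and every state a positive stopping rate. For fixed $S$ and $A$, a run is generated as follows.

- Commands are issued by $S$.
- The plant chooses between stopping and the events that extend the run as allowed by $A$, with probabilities proportional to their rates.
- A delivery $\tau^\#$ is chosen uniformly among those allowed. The process stops if there is none.
- The process stops upon detection.

There are constants $\alpha,\beta\in(0,1)$, independent of $S$ and $A$, with two properties. Each allowed run of $S$ with $n$ plant events occurs as a prefix with probability at least $\alpha^n$. The probability of at least $n$ plant events is at most $\beta^n$.

Define $\mathrm{val}^{st}(\lambda)$ like $\mathrm{val}(\lambda)$, with the profit
$$\Pr[\text{damage}]-\lambda\Pr[\text{exposure}],$$
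where both the supervisor and the run are random. The relevant condition is:

$(*)$ Some supervisor follows $M_0$ and has no run accepted by $\mathcal B_1$.

This supervisor need not be non-blocking. Clearly $\kappa\ge1$ implies $(*)$.

**Theorem 2.** *Consider any control and attack constraints, with or without eavesdropping, and any positive transition and stopping rates.*

1. *If $(*)$ holds, then $\mathrm{val}^{st}(\lambda)=O(\lambda^{-c})$ for some $c>0$, and finite-state lotteries achieve this bound.*
2. *Otherwise, $\inf_\lambda\mathrm{val}^{st}(\lambda)>0$.*

*Condition $(*)$ does not depend on the rates and is decidable in triply exponential time.*

*Proof.* To decide $(*)$, track the types for $\mathcal B_0$ and $\mathcal B_1$ together. Start with the commands of $M_0$ that are legal for $\mathcal B_1$, and prune using (M1) alone. The condition holds iff a command remains initially. In that case the pruned menu yields a finite-state witness $S$.

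1) Put $b=(|\Gamma|/\alpha)^{3n_0}$. For $\lambda\ge1$, let $L$ be the greatest integer with $(b/\beta)^L\le\lambda$. Lemma 2 gives a finite-state admissible $S_L$ that agrees with $S$ on histories shorter than $L$. Use the lottery
$$(1-\beta^L)S_L+\beta^L\nu_0 .$$

Suppose that $A$ allows a damaging run $\rho$ of $S_L$ with fewer than $L$ plant events. Then $\rho$ is a run of $S$, so $A_\rho\notin\mathcal A_0$. As $|\rho|\le3L-2$, the attacker $A_\rho$ has $3L$ states. By Proposition 1, it allows a member of $E_0$ with fewer than $3Ln_0$ letters, and so does $A$. Therefore
$$\Pr[\text{exposure}]\ge\beta^Lb^{-L}\ge1/\lambda,$$
and the profit of $A$ is not positive.

For any other attacker, damage requires either the decoy or at least $L$ plant events. Its profit is at most $2\beta^L=O(\lambda^{-c})$, where $c=\log(1/\beta)/\log(b/\beta)$.

2) The supervisors following $M_0$ form a closed, hence compact, subset of $\Gamma^{\Sigma_o^*}$. Each has a run accepted by $\mathcal B_1$, and having a given run is an open condition. Thus finitely many accepted runs $\rho_1,\dots,\rho_r$ cover them all. Let $L$ bound their lengths.

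Under any lottery, some $\rho_i$ is a run of the drawn supervisor with probability at least $1/r$. The attacker $A_{\rho_i}$ belongs to $\mathcal A_0$, so its exposure probability is zero. Its profit is at least $\alpha^L/r$ for every $\lambda$. ∎

## 6 Synthesis Against a Finite Penalty

We return to the profit $d_\mu(A)-\lambda c_\mu(A)$, for which the higher levels determine the rate of decay.

### 6.1 Synthesis Against Bounded Attackers

The next lemma combines decoys of different levels.

**Lemma 3.** *Let $\mu_i$ be a lottery concentrated on $\mathcal S_i$, for $0\le i\le j$. Let $\mathcal X$ be a set of attackers and let $\eta>0$. Suppose that $c_{\mu_i}(A)\ge\eta$ whenever $i<j$ and $A\in\mathcal X-\mathcal A_i$. Put $t=\eta\lambda$. Then every member of $\mathcal X$ has profit at most $1/[t]_j$ against*
$$\mu=\frac1{[t]_j}\sum_{i=0}^jt^i\mu_i .$$

*Proof.* Given $A\in\mathcal X$, let $r$ be the least index below $j$ with $A\in\mathcal A_r$, or let $r=j$ if there is none. For $r<i\le j$, the attacker damages no member of $\mathcal S_i$. Hence $d_\mu(A)\le[t]_r/[t]_j$. For $i<r$, we have $A\notin\mathcal A_i$. Hence $c_\mu(A)\ge\eta[t]_{r-1}/[t]_j$, with $[t]_{-1}=0$. The claim follows from $[t]_r-t[t]_{r-1}=1$. ∎

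For the converse, we need one attacker that does the work of all of $\mathcal A_j$. It is analogous to the supremal attacker of [5].

**Lemma 4.** *If $\Sigma_{a,A}\subseteq\Sigma_{o,A}$, one can construct a finite-state $A_j\in\mathcal A_j$ that damages every supervisor in $\mathcal S_0-\mathcal S_{j+1}$.*

*Proof.* Let $A_j(v)$ contain a gated letter $g$ unless $E_j$ contains a run $\xi g\xi'$ with $\mathrm{view}(\xi)=v$ and $\xi'$ free of gated letters. The subset construction makes $A_j$ finite-state. It blocks the last gated letter of every member of $E_j$, so $A_j\in\mathcal A_j$.

It remains to show that $A_j$ allows every run allowed by any $A\in\mathcal A_j$. Suppose that $A$ allows $\rho g$ but $g\notin A_j(\mathrm{view}(\rho))$. Take the corresponding $\xi g\xi'\in E_j$. All gated letters are visible, so whether $A$ allows a word depends only on its view. Thus $A$ allows $\xi g$, and therefore $\xi g\xi'$. This contradicts $A\in\mathcal A_j$. ∎

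**Theorem 3.** *The following hold with or without eavesdropping.*

1. *Let $\kappa<\infty$ and $\Sigma_{a,A}\subseteq\Sigma_{o,A}$. One can compute $m_0$ and, for each $m\ge m_0$, a constant $\eta_m>0$ such that*
$$\frac1{[\lambda]_\kappa}\le\mathrm{val}_m(\lambda)\le\frac1{[\eta_m\lambda]_\kappa}\qquad(\lambda\ge0).$$
*Thus $\mathrm{val}_m(\lambda)=\Theta(\lambda^{-\kappa})$ as $\lambda\to\infty$. The upper bound holds for every $m$ and every attack constraint.*
2. *If $\kappa=\infty$, then for each $m$ we have $\mathrm{val}_m(\lambda)=0$ for all sufficiently large $\lambda$.*

*Finite-state lotteries achieve the upper bounds.*

*Proof.* 1) Apply Lemma 3 to $\nu_0,\dots,\nu_\kappa$, with $\eta_m=\min_{i\le\kappa}|\Gamma|^{-mn_i}$. This gives the upper bound.

Let $m_0$ bound the sizes of $A_0,\dots,A_\kappa$. Fix a lottery $\mu$, and let $v$ be the greatest profit of these attackers. Put $x_j=\mu(\mathcal S_0-\mathcal S_j)$. Lemma 4 gives $d_\mu(A_j)\ge x_{j+1}$ and $c_\mu(A_j)\le x_j$. Consequently
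$$x_{j+1}\le v+\lambda x_j\qquad(0\le j\le\kappa).$$
Since $x_0=0$ and $x_{\kappa+1}=1$, we obtain $1\le v[\lambda]_\kappa$.

2) There are finitely many $m$-state attackers. Hence, for some $j$, the same ones belong to $\mathcal A_j$ and to $\mathcal A_{j+1}$. Use the lottery $\nu_{j+1}$. Those in $\mathcal A_j$ have damage probability zero. The others have exposure probability at least $|\Gamma|^{-mn_{j+1}}$, so their profit is not positive for large $\lambda$. ∎

**Remark 2.** The bound on the attacker's size cannot be dropped in general. Let $\Sigma=\Sigma_o=\{p,q,a,b\}$, $\Sigma_c=\{a,b\}$ and $\Sigma_{a,A}=\Sigma_{o,A}=\{a\}$, with eavesdropping and no sensor attacks. The plant marks all prefixes of
$$(p^+\cup p^+q)\{a,b\}\ \cup\ q^+a .$$
Both range bounds are the prefix closure of $p^+qb\cup q^+$. The damaging plant strings are $p^+qa$.

Write $0$ for the command $\{p,q\}$ and $1$ for $\{p,q,b\}$. To cause damage, an attacker must enable $a$ at a view $\gamma0^n1$ with $n\ge1$. Some admissible supervisor issues these commands along $q^{n+1}$ and exposes it. Hence $\mathcal S_1=\mathcal S_0$ and $\kappa=\infty$.

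Now fix $n$, and enable $a$ exactly at the views $\gamma0^n1$, $\gamma\in\Gamma$. This attacker damages every admissible supervisor. The exposure events for different $n$ are disjoint, so their probabilities tend to zero under any lottery. Thus $\mathrm{val}(\lambda)=1$ for all $\lambda$.

### 6.2 Synthesis Against Unbounded Attackers in Normal Setups

We call a setup *normal* if the attacker does not eavesdrop and
$$\Sigma_c\subseteq\Sigma_o,\qquad\Sigma_c\cap\Sigma_{s,A}\subseteq\Sigma_{a,A}\subseteq\Sigma_{o,A}.$$
Both kinds of attack are still permitted, and $\Sigma_o$ and $\Sigma_{o,A}$ may be incomparable.

**Theorem 4.** *Consider a normal setup. Put $\eta=1$ if $Q_m=Q$, and $\eta=1/(1+|\Sigma_{a,A}|)$ otherwise. If $\kappa<\infty$, then*
$$\frac1{[\lambda]_\kappa}\le\mathrm{val}(\lambda)\le\frac1{[\eta\lambda]_\kappa}\qquad(\lambda\ge0).$$
*In particular, if $\kappa<\infty$ and either $Q_m=Q$ or $\Sigma_{a,A}=\varnothing$, then*
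$$\mathrm{val}(\lambda)=\frac1{1+\lambda+\dots+\lambda^\kappa},$$
*and a lottery over $\kappa+1$ finite-state supervisors is optimal. If $\kappa=\infty$, then $\mathrm{val}(\lambda)=0$ for $\lambda\ge1/\eta$.*

*Proof.* The lower bound is in Theorem 3. By Lemma 3, it suffices to construct, on each nonempty level $\mathcal S_i$, a lottery that exposes every $A\notin\mathcal A_i$ with probability at least $\eta$. When $\eta=1$, it will be a single finite-state supervisor. The case $\kappa=\infty$ then follows by letting $j\to\infty$ in Lemma 3.

*Structure of the menu.* All unobservable events are uncontrollable, every event of $\Sigma_{s,A}$ is uncontrollable or attackable, and $\mathcal B_i$ ignores commands. Hence the successor $\theta\cdot\gamma o$, and whether it is live, is the same for all $\gamma$ containing $o$.

For a type with $M_i(\theta)\ne\varnothing$, let $\gamma^+$ and $\gamma^-$ be the union and the intersection of its commands. Every command $\gamma$ with $\gamma^-\subseteq\gamma\subseteq\gamma^+$ is legal. Indeed, (L1) does not depend on $\gamma$, and (L2) holds for $\gamma^-$. For (L3), a finished or unfinished round contains at most one controllable event. If it is possible under $\gamma$, it is therefore possible under some member of $M_i(\theta)$.

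*The decoy.* Define a menu $M'$, empty wherever $M_i$ is empty. If $Q_m=Q$, put
$$M'(\theta)=\{\gamma^+-(\Sigma_{a,A}-\gamma^-)\}.$$
Otherwise put
$$M'(\theta)=\{\gamma^+\}\cup\{\gamma^+-\{a\}\mid a\in\Sigma_{a,A}-\gamma^-\}.$$
These commands are legal. Condition (M1) is inherited from $M_i$, since each of their events occurs in a command of $M_i(\theta)$. In the first case, (M2) is trivial. In the second, each command of $M'(\theta)$ contains a command of $M_i(\theta)$. We can thus imitate a completing path of $M_i$, using $\gamma^+$ after each further reading.

So $M'$ is sound, and its uniform lottery is concentrated on $\mathcal S_i$. At each live record, this lottery disables any given $a\in\Sigma_{a,A}-\gamma^-$ with probability at least $\eta$. If $\eta=1$, it makes no random choice.

*Exposure.* Let $A$ allow a run $\xi\in E_i$. Replay the events and deliveries of $\xi$ with the commands of the decoy. Commands are invisible, so $A$ allows the replay. As long as its record is live, it has the same types as $\xi$. Every event outside $\Sigma_{a,A}$ that $\xi$ uses lies in $\gamma^+$ and remains enabled. If the replay is detected early, it is exposing, because no prefix of $\xi$ is damaging.

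Otherwise it reaches the last reading $o$. If the last command of $\xi$ contains $o$, then $o$ is impossible from the monitor's estimate, and the decoy detects it too. If that command omits $o$, then $o\in\Sigma_{a,A}$: either $o$ is a controllable event of $\Sigma_{s,A}$, or it is the actual event and occurred against the command. Moreover $o\notin\gamma^-$. With conditional probability at least $\eta$, the decoy disables $o$ and detects the attack. ∎

The depth also measures what the counterexample-guided loop of [1] would have to collect in order to rule out all supervisors. Say that a set of attackers *refutes* an instance if it contains a successful covert attacker against each finite-state admissible supervisor.

**Corollary 1.** *Consider a normal setup with $Q_m=Q$ or $\Sigma_{a,A}=\varnothing$.*

1. *A finite refuting set exists iff $\kappa<\infty$, and its least size is then $\kappa+1$.*
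2. *For rational $\lambda\ge1$, the number $\mathrm{val}(\lambda)$ can be computed to any given precision.*

*Proof.* 1) The attacker $A_j$ succeeds against all of $\mathcal S_j-\mathcal S_{j+1}$. Thus $A_0,\dots,A_\kappa$ refute the instance when $\kappa$ is finite. Conversely, let $S_i$ be the decoy of level $i$ from Theorem 4. An attacker that succeeds against $S_i$ belongs to $\mathcal A_i$, so it damages no $S_j$ with $j>i$. Each nonempty level therefore needs its own attacker.

2) Compute the levels up to $j$. Either this determines $\kappa$, or $\mathrm{val}(\lambda)\le1/(j+1)$. ∎

## 7 Lower Bounds

### 7.1 The First Level

We use a nested counter as a yardstick, following [16]. Universal quantification over annotations of a word is used for a similar purpose in [18].

For $n\ge1$, define a binary word $y$ with one *row* for each $v=0,\dots,2^{2^n}-1$, in this order. The row has one *block* for each $i=0,\dots,2^n-1$. The block consists of the $n$-bit address $i$, bit $i$ of $v$, and bit $i$ of $v+1\bmod2^{2^n}$. Low-order bits come first. An *underlining* of a word is obtained by underlining any set of its positions.

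**Lemma 5.** *One can construct, in time polynomial in $n$, a nondeterministic automaton $\mathcal N$ such that $y$ is the only word all of whose underlinings are accepted.*

*Proof.* The automaton cuts its input into blocks of length $n+2$ and ends a row at each all-ones address.

- With no underlined position, it checks that the blocks are complete, the first address is zero and the last address is all ones. It checks that in each row the second number is the successor of the first. It also checks that the first number is zero in the first row, and all ones exactly in the last row.
- With one underlined position, on an address bit of a non-final block, it checks that the corresponding bit of the next address is correct for an increment modulo $2^n$.
- With two underlined positions, in blocks of consecutive rows, it accepts if the addresses differ, which it verifies by guessing a bit. It also accepts if the last bit of the earlier block equals the next-to-last bit of the later one.
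- It accepts all other inputs.

Each test needs polynomially many states. Together, the tests force the addresses and the rows to count correctly. ∎

**Theorem 5.** *Deciding $\kappa\ge1$ and deciding $(*)$ are 3EXPTIME-complete. Hardness holds without eavesdropping or sensor attacks, and with one attackable event.*

*Proof.* The upper bounds are in Theorems 1 and 2. Fix an alternating Turing machine for a 3EXPTIME-complete language. We may assume that it branches binarily, halts on all branches, starts in a non-halting state, and uses at most $2^{2^n}$ tape cells, with $n$ polynomial in the input length. Put $\ell=|y|-2$.

A branch is written as $\triangleright C_0\#C_1\#\cdots$, with configurations of length $\ell-1$. Each position is called a *cell*. A cell containing a non-halting state also carries the choice bit. A fixed function $f$ determines the symbol of cell $i+\ell$ from cells $i-1,i,i+1$, treating $\triangleright$ as $\#$.

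The attacker sees only three events, $e_0,e_1$ and $a$, none of which the supervisor observes. The events $e_0,e_1$ are uncontrollable and $a$ is attackable. The range bounds are $\varnothing$ and $\Sigma^*$. No marked state is reachable after $a$, so admissible supervisors disable $a$ wherever it is possible. An initial uncontrollable observable event selects one of two parts of the plant.

*The trap part.* All events other than $a$ are uncontrollable here, and all states reached without $a$ are marked. An unobservable event selects one of two modes.

- In the first mode, the plant generates $e_{u_1}x_1\cdots e_{u_r}x_r$ for any binary word $u$ and any underlining $x$ of $u$. The letters $x_i$ are observable. This may be followed by $ao$, with $o$ observable.
- In the second mode, it generates $x$ while simulating $\mathcal N$. Unobservable events resolve the nondeterminism, and $o$ is possible at accepting states.

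In the first mode, the reading $o$ is detected iff $\mathcal N$ rejects $x$. By Lemma 5, an attacker is exposed in this part iff it enables $a$ at the view $e_{u_1}\cdots e_{u_r}$ for some $u\ne y$.

*The computation part.* The plant generates observable cells. Symbols and existential choice bits are controllable, and universal choice bits are uncontrollable. The sequence must begin with $\triangleright$, the initial configuration padded by any number of blanks, and $\#$. Later cells are arbitrary, except that $\triangleright$ and rejecting states are unavailable. After an accepting state, the plant generates uncontrollable dummy cells forever. Only this final phase is marked.

At any cell, the plant may open a *window*. From then on it emits one event $e_0$ or $e_1$ before each cell. A window of at least four cells is *faulty* if either

- its last cell is not a dummy and has a symbol different from the one that $f$ prescribes from its first three cells; or
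- it begins with $\triangleright$ and does not have its first $\#$ in the next-to-last position.

These conditions are regular. The event $a$ is possible exactly after a faulty window, and it leads to a damaged dead end. This part has no exposing run. The plant has polynomial size, and the supervisor that disables only $a$ is admissible.

*Correctness.* By the analysis of the trap part, a supervisor has a run accepted by $\mathcal B_1$ iff it permits a faulty window of length $|y|$. If the machine accepts, a supervisor can write the computation according to a winning strategy. It is admissible and permits no such window. Hence $\kappa\ge1$, which implies $(*)$.

Conversely, let $S$ witness $(*)$. By (M2) and the dummy cells, every cell sequence permitted by $S$ can be extended. The window of length $\ell+2$ starting at $\triangleright$ forces the initial configuration to have the correct length. The windows of this length then force every later non-dummy cell to be correct. Both universal choices are permitted, every branch halts, and no rejecting state can be written. Therefore the machine accepts. ∎

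### 7.2 The Higher Levels

Let $D$ and $T$ be sets of pairs of nonempty binary words of equal length, recognized by automata that read the two words in parallel. We say that $u$ *challenges* $x$ if $(x,u)\in D$, and that $x$ *answers* $u$ if $(x,u)\in T$. Put $W_0=\{0,1\}^*$ and
$$W_{j+1}=\{x\mid\text{every challenge of }x\text{ has an answer in }W_j\}.$$
These sets decrease. Let $I\subseteq\{0,1\}^*$ be regular.

Consider the normal setup with $\Sigma=\{p_0,p_1,e_0,e_1,k,a\}$ and
$$\Sigma_o=\{p_0,p_1,k,a\},\quad\Sigma_c=\{k,a\},\quad\Sigma_{o,A}=\{e_0,e_1,a\},\quad\Sigma_{a,A}=\{a\},\quad\Sigma_{s,A}=\varnothing.$$
We identify words over $p_0,p_1$, and words over $e_0,e_1$, with binary words. The regular languages
$$L_D=\{p_{x_1}e_{u_1}\cdots p_{x_r}e_{u_r}\mid(x,u)\in D\},\qquad L_T=\{e_{u_1}p_{x_1}\cdots e_{u_r}p_{x_r}\mid(x,u)\in T\}$$
are disjoint. Let the plant mark all prefixes of
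$$\{p_0,p_1,e_0,e_1\}^*k\ \cup\ (L_D\cup L_T)ka .$$
The damaging plant strings are $L_Dka$. The upper range bound forbids $a$. The lower range bound consists of the plant strings $zk$ such that the observation of $z$ lies in $I$.

**Lemma 6.** *In this instance, $\kappa\ge j$ iff $I\subseteq W_j$.*

*Proof.* Put $X(S)=\{x\mid k\in S(x)\}$. For admissible $S$, these sets range over all supersets of $I$. Every occurrence of $a$ is detected, and nothing else is. An attacker thus damages $S$ iff it enables $a$ at a view that challenges a member of $X(S)$. It is exposed iff it enables $a$ at a view answered by a member of $X(S)$.

Suppose that $\mathcal S_j=\{S\in\mathcal S_0\mid X(S)\subseteq W_j\}$, as holds for $j=0$. This level is nonempty iff $I\subseteq W_j$. If it is nonempty, then $\mathcal A_j$ consists of the attackers that enable $a$ at no view with an answer in $W_j$. The same description therefore holds for $j+1$. If it is empty, so are all later levels, and $I$ is contained in no later $W_i$. ∎

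**Theorem 6.** *Deciding $\kappa\ge j$, with $j$ part of the input, is TOWER-complete. It is undecidable whether $\kappa=\infty$, whether $\mathrm{val}(1)=0$, and whether a lottery with risk zero exists. All lower bounds hold in one fixed normal setup with all plant states marked.*

*Proof.* Proposition 1 gives membership in TOWER. For the lower bounds we use Lemma 6, coding larger alphabets by binary blocks of equal length.

Write a first-order sentence as $\forall y_1\exists z_1\cdots\forall y_j\exists z_j\,\psi$, with $\psi$ quantifier-free. A *position of stage $i$* is a nonempty word with the values of the first $i$ variables recorded on additional tracks. A position of even stage below $2j$ is challenged by its extensions to the next stage. A position of odd stage is answered by its extensions to the next stage, subject to $\psi$ when that stage is $2j$. Let $I$ be the set of positions of stage zero. The automata can be built in elementary time.

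By downward induction on $i<j$, a position of stage $2i$ belongs to $W_{j-i}$ iff it satisfies the formula with the first $2i$ quantifiers removed. Hence the sentence is valid iff $\kappa\ge j$.

For undecidability, take a deterministic Turing machine started on a blank tape. Use its configurations on tapes of all finite lengths, and let $I$ contain the initial ones. Each configuration is challenged only by itself. A halting configuration has no answer. Any other is answered by its successor, or by itself if the head is about to leave the tape. By Lemma 6, $\kappa$ equals the running time of the machine.

If the machine halts, then $\mathrm{val}(1)=1/(\kappa+1)>0$ by Theorem 4, and no lottery has risk zero by Remark 1. Otherwise, take an admissible $S$ for which $X(S)$ consists of the configurations reachable from $I$ by successive answers. Every challenge of a member of $X(S)$ has an answer in $X(S)$, so $S$ is resilient. Its risk is zero and $\mathrm{val}(1)=0$. ∎

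## 8 Conclusions

The synthesis problem of Lin and Su has a complete solution, for all control and attack constraints, once randomization and an arbitrarily small failure probability are allowed. The resulting decision problem is 3EXPTIME-complete, and it becomes undecidable if the failure probability must be zero. Under the assumptions of Section 6, the same iteration gives the optimal rate at which a growing penalty reduces the attacker's profit.

The results assume that the attacker learns about the draw only through the current execution, so a new draw is needed for each execution. For the deterministic problem, the iteration supplies certificates of unsolvability but is not a decision procedure. We have not determined the optimal exponent for stochastic plants, or the optimal rate when the attacker actuates events that it cannot observe.
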